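# Limits of Ego-graph Information Maximization with Additive Discriminators on Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ego-graph information maximization (EGI) pre-trains a graph neural network to retain the $k$-hop ego-graph of each node. On a tree, its outward-propagating discriminator is a sum of terms that each read one path from the center. We ask how much information such an objective can demand, and how much is gained if each term reads $s$ paths jointly. For the population loss with unrestricted scores and deterministic encoders, the least information kept by an optimal encoder is the entropy of the counts of subtrees with at most $s$ leaves. We determine the exact growth exponent of this entropy, for every fixed $s$ as $k\to\infty$, on supercritical Galton–Watson ego-graphs with light-tailed degrees and non-degenerate, light-tailed discrete features. Such an ego-graph has $N^{1+o(1)}$ bits of information, where $N=r^k$ and $r$ is the mean branching number. For the local limit of Erdős–Rényi graphs with degree features, the exponent tends to $1-2^{-s}$ as $r\to\infty$, so EGI can demand only about $\sqrt N$ of these bits. On complete $r$-ary trees with uniform features from $a$ symbols, $2\le a<r$, the fraction demanded jumps from $0$ to $1$ at an explicit order $s=\Theta(\log\log N)$.

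## 1 Introduction

Graph neural networks (GNNs) are often pre-trained before the downstream task is known. Zhu et al. [14] proposed to view a graph as a sample from a distribution of $k$-hop ego-graphs, and to maximize the mutual information between an ego-graph and the embedding of its center. Their method, EGI, estimates this information with a discriminator that propagates messages outward from the center and adds up one score per edge. They argue that it improves on edge-wise reconstruction because it treats the edges of an ego-graph jointly. Their transferability theorem compares the resulting loss on two graphs. It does not say how much of the ego-graph the loss asks the encoder to keep.

In this work, we answer that question on random trees, which are the ego-graphs of large sparse random graphs. We also determine how far the answer improves with more joint scoring. A discriminator has *order $s$* if each of its terms reads $s$ nodes together with their paths to the center. EGI has order one. We first show that the information demanded at order $s$ is the entropy of an explicit family of subtree counts (§3.1). We then prove two results about this entropy (§3.2).

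- For light-tailed Galton–Watson ego-graphs and every fixed $s$, we find its exact exponent as $k\to\infty$. If the size-biased entropy of a node feature is below the logarithm of the branching number, every fixed order misses all but a polynomially small fraction of the information. Otherwise, order one already attains the full exponent.
- For complete $r$-ary trees with $a$ uniform feature values, $2\le a<r$, we locate a sharp threshold in $s$ between a vanishing fraction of the information and almost all of it.

In §4, we evaluate the exponent for balanced features and for one-hot degrees, the default features in [14].

## 2 Related Work

Deep InfoMax [7] and its graph variants [12, 14] optimize variational estimates of mutual information. McAllester and Stratos [9] show that a distribution-free lower estimate from $n$ samples cannot exceed $O(\log n)$. Tschannen et al. [11] show experimentally that the discriminator architecture affects the learned representation. The limit studied here is architectural, and it remains with infinitely many samples.

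Homomorphism counts from all trees characterize color refinement, while counts from paths are weaker [3, 4]. Kriege [8] studies the corresponding gap for labeled walks, and Fuhlbrück et al. [5] study what walk counts from one vertex reveal. These works ask whether graphs or vertices can be distinguished. We measure the entropy of the counts, for each number of leaves between paths and arbitrary trees. We are not aware of an earlier determination of this entropy.

The closest mathematical work is that of Dekking and Grimmett [2] on projections of random Cantor sets. They obtain a growth rate of the form $\min_\theta\sum_x m_x^\theta$ for the number of distinct label sequences in a branching process. Our case $s=1$ is essentially an entropy version of their formula. The cases $s\ge2$ are the main contribution. There the counts are strongly dependent, and the number of patterns that occur does not give the right exponent. Our proofs also use the method of types [1], a subspace argument in the style of Odlyzko [10], and the Kolmogorov–Rogozin inequality [6].

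## 3 Information Visible to Additive Discriminators

Throughout, an ego-graph $g$ is a rooted tree of height at most $k$ with a discrete feature at each node, considered up to isomorphism. An encoder is any deterministic map $z=\Psi(g)$. On trees, $k$ layers of injective message passing determine $g$ [13], so this is the class of GNN encoders of unlimited capacity. Logarithms are natural, and $H$ denotes Shannon entropy.

### 3.1 Discriminators of order $s$

For nodes $v_1,\dots,v_s$, let $g[v_1,\dots,v_s]$ be the union of their paths to the root. It carries its features and the marks $v_1,\dots,v_s$, and is considered up to isomorphism.

**Definition 3.1 (Order-$s$ discriminator).** An *order-$s$ sum* is a function
$$g\mapsto\sum_{v_1,\dots,v_s\in V(g)}f\big(g[v_1,\dots,v_s]\big)$$
with $f$ real-valued and arbitrary. A discriminator $\mathcal D$ has order $s$ if $\mathcal D(\cdot,z)$ is an order-$s$ sum for every $z$.

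Order-$s$ sums form a linear space that contains the constants and all sums of lower order.

**Connection with EGI.** The discriminator of [14, Eq. 3 and Appendix B] is $\sum_{(p,q)}\log f(h_p,x_q,z)$, where $h_p$ is computed by passing messages away from the center. On a tree, the term for an edge depends only on $z$ and on the features along the path to $q$. This discriminator therefore has order one, whatever its width and weights. The population form of the EGI loss is
$$\mathcal L(\Psi,\mathcal D)=\mathbb E\,\mathrm{sp}\big(-\mathcal D(g,\Psi(g))\big)+\mathbb E\,\mathrm{sp}\big(\mathcal D(g',\Psi(g))\big),$$
where $g'$ is an independent copy of $g$ and $\mathrm{sp}(t)=\log(1+e^t)$.

A *pattern* $F$ is a finite rooted tree with features, and its leaves are its childless nodes. Let $\mathrm{emb}(F,g)$ count the injective maps from $F$ to $g$ that preserve the root, parents and features.

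**Definition 3.2 (Visible information).** Let $\phi_s(g)$ list $\mathrm{emb}(F,g)$ for all patterns with at most $s$ leaves. The information visible at order $s$ is $I_s=H(\phi_s(g))$.

Grouping tuples by the subtree that they span shows that every order-$s$ sum is a linear function of $\phi_s$. Conversely, every coordinate of $\phi_s$ is an order-$s$ sum.

**Proposition 3.1 (Optimal encoders).** *Suppose that $|V(g)|$ has all moments finite.*

1. *For every order-$s$ discriminator $\mathcal D$ and every encoder $\Psi$, some encoder $\Psi'$ that depends only on $\phi_s(g)$ satisfies $\mathcal L(\Psi',\mathcal D)\le\mathcal L(\Psi,\mathcal D)$.*
2. *An encoder minimizes $\inf_{\mathcal D}\mathcal L(\Psi,\mathcal D)$, with the infimum over all order-$s$ discriminators, if and only if $\Psi(g)$ determines $\phi_s(g)$ almost surely. Hence the least value of $\mathrm{MI}(g,\Psi(g))$ among optimal encoders is $I_s$.*

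*Proof.* See Appendix §A.1.

Part 1 holds for each discriminator separately, so it applies to the particular parametrization used by EGI. Keeping more than $I_1$ nats is never needed to reach a given value of its loss.

### 3.2 Analysis on random ego-graphs

**Definition 3.3 (Random ego-graph).** Let $(X,\xi)$ be a pair of nonnegative integer random variables. Every node of depth at most $k$ receives an independent copy $(X_v,\xi_v)$. Its feature is $X_v$, and it has $\xi_v$ children if its depth is less than $k$. Put
$$m_x=\mathbb E\big[\xi\,\mathbf 1\{X=x\}\big],\qquad r=\mathbb E\xi,\qquad N=r^k .$$
We assume that $r>1$, that at least two of the $m_x$ are positive, and that $\mathbb Ee^{c(X+\xi)}<\infty$ for some $c>0$.

The feature may depend on the number of children. In particular, $X=\xi$ gives degree features. Define, for $\theta\in[0,1]$,
$$\psi(\theta)=\log\sum_{x:\,m_x>0}m_x^\theta,\qquad \kappa=\min_{0\le\theta<1}\frac{\psi(\theta)}{1-\theta},$$
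where $\psi(0)$ may be infinite. Set $E_0=0$ and
$$E_s=\min_{0\le\theta\le1}\ \max\big\{\psi(\theta),\ E_{s-1}+(1-\theta)\kappa\big\}.\tag{1}$$

**Theorem 3.2 (Exact exponent).** *For the random ego-graph of Definition 3.3 and every fixed $s\ge1$,*
$$I_s=N^{E_s/\log r+o(1)}\quad\text{and}\quad H(g)=N^{1+o(1)}\qquad(k\to\infty).$$
*Moreover, $I_s\le k^{Cs}e^{kE_s}$ for all $s\ge1$ and $k\ge2$, where $C$ depends only on the law of $(X,\xi)$. If the distribution $(m_x/r)_x$ has entropy less than $\log r$, then $E_s<\log r$ for every $s$. Otherwise $E_1=\log r$.*

*Proof.* See Appendix §A.2–A.4.

**Remark 1.** Path counts add together the contributions of all nodes whose ancestors have the same features. One additional path can separate these nodes again, provided that the path counts of their subtrees are linearly independent. For subtrees of height $u$, this works for about $e^{\kappa u}$ nodes. The other $s-1$ paths then read each separated subtree. Optimizing the depth of separation gives (1), and the upper bound shows that no other use of $s$ paths has a larger exponent.

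When $s$ grows with $k$, there is a sharp transition.

**Theorem 3.3 (Threshold in the order).** *Fix integers $2\le a<r$ and $\varepsilon>0$. Let $g$ be the complete $r$-ary tree of height $k$ with independent uniform features from $a$ symbols. Put*
$$\gamma=\frac{\log a}{\log r},\qquad s^*=\frac{\log k}{\log\frac1{1-\gamma}} .$$
*As $k\to\infty$, the ratio $I_s/H(g)$ tends to $0$ if $s\le(1-\varepsilon)s^*$, and to $1$ if $s\ge(1+\varepsilon)s^*$.*

*Proof.* See Appendix §A.5.

**Use cases of Theorem 3.2.** The exponent depends only on the numbers $m_x$, which can be estimated before training. In this model, comparing the feature entropy with $\log r$ decides whether an edge-wise discriminator loses a power of $N$. If it does, neither a wider scoring network nor joint scoring of a fixed number of edges removes the loss. Richer features can remove it.

**Limitations.** The results concern the population law of tree ego-graphs and are asymptotic in $k$. They give no numerical prediction for $k=2$, the value used in [14]. They describe what the objective demands, and a trained encoder may keep more. They do not cover discriminators that also pass messages toward the center, since these can read the whole tree. They are consistent with the loss-transfer bound of [14].

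## 4 Examples

### 4.1 Balanced features

Suppose that $m_x=r/a$ for exactly $a$ values of $x$, where $2\le a<r$. Then $\psi(\theta)=\theta\log r+(1-\theta)\log a$ and $\kappa=\log a$. The two terms in (1) cross at $\theta=E_{s-1}/\log r$. With $\gamma=\log a/\log r$, induction gives
$$E_s/\log r=1-(1-\gamma)^s.\tag{2}$$
For ten children per node and three uniform features, the exponents for $s=1,2,3$ are about $0.477$, $0.727$ and $0.857$.

### 4.2 Erdős–Rényi graphs with degree features

For fixed $k$ and $n\to\infty$, the ego-graph of a uniform node of $G(n,r/n)$ with one-hot degrees converges in law to Definition 3.3 with $X=\xi\sim\mathrm{Poisson}(r)$. A non-root node has degree $\xi+1$, which only renames its feature.

**Corollary 4.1.** *For this law, $E_s<\log r$ for all $s$ whenever $r\ge18$. For each fixed $s$,*
$$\lim_{r\to\infty}\ \lim_{k\to\infty}\ \frac{\log I_s}{\log H(g)}=1-2^{-s}.$$

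*Proof.* Let $p_d$ be the Poisson probabilities, so that $m_d=rp_{d-1}$. The maximum entropy bound for integer variables [1] gives $H(p)\le\frac12\log\big(2\pi e(r+\frac1{12})\big)$. This is less than $\log r$ for $r\ge18$.

Since $\max_dp_d\le r^{-1/2}$, we have $\sum_dp_d^\theta\ge r^{(1-\theta)/2}$ for all $\theta\in[0,1]$. For $0<\theta<1$, Hölder's inequality with $\omega_d=e^{|d-r|/\sqrt r}$ gives
$$\sum_dp_d^\theta\le\Big(\sum_dp_d\omega_d\Big)^\theta\Big(\sum_d\omega_d^{-\theta/(1-\theta)}\Big)^{1-\theta}=O_\theta\big(r^{(1-\theta)/2}\big).$$
Thus $\psi(\theta)/\log r$ is at least $(1+\theta)/2$ and converges to it for every $\theta>0$. It follows that $\kappa/\log r\to1/2$. By induction in (1), $E_s/\log r$ converges to
$$e_s=\min_\theta\max\Big\{\frac{1+\theta}2,\ e_{s-1}+\frac{1-\theta}2\Big\}=\frac{1+e_{s-1}}2,$$
where $e_0=0$. Theorem 3.2 completes the proof. ∎

## 5 Conclusion

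We determined the exponent of the information that additive discriminators can demand on light-tailed Galton–Watson ego-graphs. For Poisson trees with degree features, large depth and large mean degree, EGI demands at most about the square root of the available information. Each additional path halves the remaining gap in the exponent. Ego-graphs with many short cycles, and sharp estimates at small fixed depth, remain open.

## A Theory Details

Let $T$ be the random tree with its children ordered, so that $g$ is its isomorphism class. Write $T_v$ for the subtree rooted at $v$. The *word* of a node lists the features of its strict ancestors, starting at the root. Nodes with the same word form a *class*. If $Z_w$ is the size of the class with word $w=x_0\cdots x_{t-1}$, then
$$\mathbb EZ_w=m(w):=\prod_i m_{x_i}.$$
Given the pairs $(X_v,\xi_v)$ at depths below $t$, the subtrees at depth $t$ are independent random trees of height $k-t$.

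When $\psi(\theta)<\infty$, let $q_\theta(x)=m_x^\theta e^{-\psi(\theta)}$, a distribution on $\{x:m_x>0\}$. Constants $c,C>0$ do not depend on $k$.

### A.1 Proof for Proposition 3.1

For an order-$s$ sum $D$, put $J_g(D)=\mathrm{sp}(-D(g))+\mathbb E\,\mathrm{sp}(D(g'))$. This depends on $g$ only through $\phi_s(g)$, and
$$\mathcal L(\Psi,\mathcal D)=\mathbb E\,J_g\big(\mathcal D(\cdot,\Psi(g))\big).$$
In each level set of $\phi_s$, choose a tree at which the integrand is at most its conditional mean. Assigning its embedding to the whole level set proves part 1.

Every encoder has loss at least $\mathbb E\inf_DJ_g(D)$. This value is approached when $\Psi(g)$ determines $\phi_s(g)$, because $D$ can be chosen separately for each embedding.

Conversely, let $\Psi$ be optimal, and suppose $\Psi(g_1)=\Psi(g_2)$ for two trees of positive probability. Then a single sequence $D_n$ is minimizing for both $J_{g_1}$ and $J_{g_2}$. Let $h$ be the constant $1$ or a coordinate of $\phi_s$. The second derivative of $t\mapsto J_{g_i}(D_n+th)$ is at most $(h(g_i)^2+\mathbb Eh^2)/4<\infty$. Its first derivative at $0$ therefore tends to zero. Subtracting the two derivatives gives
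$$\mathrm{sp}'(-D_n(g_1))\,h(g_1)-\mathrm{sp}'(-D_n(g_2))\,h(g_2)\to0 .$$
The values $D_n(g_i)$ are bounded above, since $\mathbb P(g_i)\,\mathrm{sp}(D_n(g_i))\le J_{g_i}(D_n)$. The two coefficients are thus bounded away from zero. Taking $h=1$ shows that their difference tends to zero, and the other choices of $h$ give $\phi_s(g_1)=\phi_s(g_2)$. ∎

### A.2 The exponents

Let $\theta_1$ be the largest minimizer of $\psi$ on $[0,1]$, and let $\eta<1$ attain the minimum defining $\kappa$.

**Lemma A.1.** *We have $E_1=\psi(\theta_1)>0$. There are numbers $\eta\le\theta_1\le\theta_2\le\dots\le1$ such that*
$$E_s=\psi(\theta_s)=E_{s-1}+(1-\theta_s)\kappa\qquad(s\ge2).\tag{3}$$
*Also $E_s\to\log r$. If $H(q_1)<\log r$, then $E_s<\log r$ for all $s$. Otherwise $E_1=\log r$.*

*Proof.* The $m_x$ decay exponentially, so $\psi$ is finite and smooth for $\theta>0$. It is convex and tends to $\psi(0)\ge\log2$ as $\theta\downarrow0$. It also satisfies $\psi(\theta)\ge\theta\log r$. Hence all the minima are attained and positive.

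Since $(1-\theta)\kappa\le\psi(\theta)$, we get $E_1=\min\psi$. The ratio $\psi(\theta)/(1-\theta)$ increases beyond $\theta_1$, so $\eta\le\theta_1$.

Suppose $E_1\le E_{s-1}\le\log r$. On $[\theta_1,1]$, the function $\psi$ increases from $E_1$ to $\log r$, while $E_{s-1}+(1-\theta)\kappa$ decreases to $E_{s-1}$. They meet at a unique $\theta_s$, which attains the minimum in (1). This proves (3). Since $E_s$ is nondecreasing, so is $\theta_s$. The increments $(1-\theta_s)\kappa$ are summable, so $\theta_s\to1$ and $E_s\to\log r$.

Finally, $\psi'(1)=\log r-H(q_1)$. If this is positive, then $\theta_1<1$, and induction gives $\theta_s<1$ and $E_s<\log r$. Otherwise $\theta_1=1$. ∎

### A.3 Proof for Theorem 3.2: upper bound

We construct a prefix-free description of $\phi_s(g)$ with expected length at most $k^{Cs}e^{kE_s}$.

**Truncation.** Call $T$ *good* if all $X_v$ and $\xi_v$ are at most $\Delta=C_1k$. Any tree can be written in unary with $O(Y)$ bits, where $Y=\sum_v(1+X_v+\xi_v)$ and $\mathbb EY^2\le e^{Ck}$. The probability that $T$ is not good is at most $Cr^ke^{-c\Delta}$. For large $C_1$, Cauchy–Schwarz shows that writing out all such trees costs $O(1)$ in expectation.

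It remains to describe good trees. For a pattern $F$, let $\nu(F)$ be the product of $m_x$ over the features of its internal nodes. We only need patterns of height at most $k$ with features at most $\Delta$ and $\nu(F)>0$.

**Cuts.** A node $y$ of $F$ defines a *cut* $(w,F')$, where $w$ is the word of $y$ and $F'=F_y$. To *store* this cut, we write one record for each node $v$ of $T$ with word $w$ and $\mathrm{emb}(F',T_v)>0$. The record contains $w$, $F'$, this count, and the sequence of child indices leading to $v$. On a good tree it has $O(sk^2)$ bits.

Suppose that every root-to-leaf path of $F$ contains a node whose cut is stored. Then the records determine $\mathrm{emb}(F,T)$. Indeed, take the highest such nodes. Enumerate the embeddings of the union of their root paths that send these nodes to recorded nodes. For each embedding, multiply the recorded counts, and add the results. The subtrees below the images are disjoint, so each embedding of $F$ is counted exactly once.

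By independence, the expected number of embeddings of $F'$ into $T_v$ that use only nodes with $\xi\le\Delta$ is at most $\Delta^{s-1}\nu(F')$. Hence the expected number of records for one cut, on good trees, is at most
$$m(w)\min\{1,\Delta^s\nu(F')\}\le\Delta^s\,m(w)\,\nu(F')^\eta.\tag{4}$$

**Choosing the cuts.** Fix a pattern $F$ with at most $s$ leaves and a root-to-leaf path $y_0,\dots,y_n$. For each other leaf, take one plus the depth at which its root path leaves this path. Sort these numbers and pad the list with copies of $n$ to obtain
$$0=t_0\le t_1\le\dots\le t_{s-1}\le t_s=n .$$
Segment $j$ consists of the nodes $y_t$ with $t_{j-1}\le t<t_j$. Let $\ell_j$ be the sum of $\log m_x$ over their features, and put $\vartheta_j=\theta_{s+1-j}$.

For $0\le i\le s$, let $(w_i,F_i)$ be the cut at $y_{t_i}$. At most $\sum_{i<j<s}(k-t_j)$ internal nodes of $F_i$ lie off the path. Let $\pi_i$ be the product of $q_\eta(x)$ over the features of these nodes and of $q_{\vartheta_j}(x)$ over the features of each segment $j$. Define
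$$\rho_i=m(w_i)\,\nu(F_i)^\eta/\pi_i .$$
Since $\psi(\vartheta_j)=E_{s+1-j}$ and $\psi(\eta)=(1-\eta)\kappa$,
$$\log\rho_i\le\sum_{j=1}^s(t_j-t_{j-1})E_{s+1-j}+\sum_{j=1}^s\big(\mathbf 1_{j\le i}+\eta\mathbf 1_{j>i}-\vartheta_j\big)\ell_j+(1-\eta)\kappa\sum_{i<j<s}(k-t_j).$$

Choose $i$ at random with $\mathbb P(i\ge j)=(\vartheta_j-\eta)/(1-\eta)$ for $1\le j\le s$. This is a valid distribution by Lemma A.1. The middle sum has mean zero. By (3), the last term has mean $\sum_{j<s}(E_{s+1-j}-E_{s-j})(k-t_j)$. The sums telescope, and
$$\mathbb E_i\log\rho_i\le kE_s-(k-n)E_1\le kE_s .$$
Thus some $i$ has $\rho_i\le e^{kE_s}$. We store every cut that arises with this property. Each root-to-leaf path of each pattern then contains a stored cut, so the records determine $\phi_s(g)$.

**Total length.** The shape of a pattern is specified by the depths of its leaves and the branching depths of consecutive leaves. There are therefore $k^{O(s)}$ choices for the shape, the distinguished leaf, the index $i$ and the leaf features. Once these are fixed, $\pi_i$ is a probability distribution on the remaining features of the cut. Consequently,
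$$\sum_{\text{stored }(w,F')}m(w)\,\nu(F')^\eta\le k^{O(s)}e^{kE_s}.$$
Combining this with (4) and the length of a record gives $I_s\le k^{Cs}e^{kE_s}$. ∎

### A.4 Proof for Theorem 3.2: lower bound

Fix a feature $x^*$ with $0<p:=\mathbb P(X=x^*)<1$.

**Block sets.** A *block set* is a finite set $\mathcal W$ of words with a common length $L$ and a common value $m(w)=M>0$. Let $q$ be one of the $q_\theta$ or a mixture of two of them, and put $\ell(q)=\sum_xq(x)\log m_x$. There are block sets for which
$$\big(L^{-1}\log|\mathcal W|,\ L^{-1}\log M\big)$$
is arbitrarily close to $(H(q),\ell(q))$. To obtain one, approximate $q$ by a finitely supported rational distribution and take all words of that composition with $L$ large. Note that
$$\ell(q_\theta)=\psi'(\theta),\qquad H(q_\theta)=\psi(\theta)-\theta\psi'(\theta).\tag{5}$$

For $w\in\mathcal W^j$, the class sizes at the block boundaries form a branching process with offspring means $M$ and bounded offspring variances. Hence, for $j\ge1$,
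$$\mathbb EZ_w^2\le M^{2j}+CM^{j-1}\sum_{i<j}M^i\le K_jM^j,\qquad K_j:=C'j\max\{1,M^j\}.\tag{6}$$
Cauchy–Schwarz and Markov's inequality give
$$\mathbb P(Z_w>0)\ge M^j/K_j,\qquad \mathbb E\big[Z_w\mathbf 1\{Z_w\le2K_j\}\big]\ge M^j/2.\tag{7}$$

**Lemma A.2.** *Let $\mathcal W$ be a block set with $|\mathcal W|M>1$. Let $Q(T)\in\mathbb R^{\mathcal W^j}$ count, for each $w\in\mathcal W^j$, the nodes with word $w$ and feature $x^*$. There is $c>0$, independent of $j$, such that $\mathbb P(Q(T)\notin A)\ge c$ for every affine subspace $A$ of dimension at most $c|\mathcal W|^j$.*

*Proof.* Choose a set $B$ of $\dim A$ coordinates that determine the points of $A$. The number of nodes with word in $\mathcal W^j$ is generation $j$ of a supercritical Galton–Watson process with finite variance. By Paley–Zygmund, it is at least $(|\mathcal W|M)^j/2$ with probability at least some $c_0>0$.

The expected number of nodes with word in $B$ is $|B|M^j$. If $|B|\le c_0|\mathcal W|^j/4$, Markov's inequality shows that, with probability at least $c_0/2$, some node $y$ has its word in $\mathcal W^j\setminus B$.

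Condition on everything above depth $jL$, choose such a $y$, and condition on the other features at that depth. The two possible values of $Q$ differ in a single coordinate outside $B$, so at most one lies in $A$. Thus $\mathbb P(Q\notin A)\ge c_0\min\{p,1-p\}/2$. ∎

For every $\varepsilon>0$, the lemma applies to some block set $\mathcal W_0$ of length $L_0$ with
$$L_0^{-1}\log|\mathcal W_0|\ge\kappa-\varepsilon.\tag{8}$$
Indeed, optimality of $\eta$ gives $\psi(\eta)+(1-\eta)\psi'(\eta)\ge0$, with equality unless $\eta=0$. By (5), $H(q_\eta)=\kappa$ and $H(q_\eta)+\ell(q_\eta)\ge0$. Since $H(q_1)+\ell(q_1)=\log r>0$, mixing in a small amount of $q_1$ makes this inequality strict, by concavity of entropy. We approximate the mixture by a block set.

**From entropy to dimension.** Let $U$ be $T$ with the features at depth $k$ erased. Let $\mathcal V_s(U)$ be the space of functions on the depth-$k$ nodes of the form
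$$h(y)=\sum_{y_2,\dots,y_s}f\big(U[y,y_2,\dots,y_s]\big),$$
and put $R_s(k)=\mathbb E\dim\mathcal V_s(U)$.

For each $f$, the quantity $\sum_yh(y)\mathbf 1\{X_y=x^*\}$ is an order-$s$ sum of $g$. Given $U$, the vector $\phi_s(g)$ therefore determines a linear image of rank $\dim\mathcal V_s(U)$ of independent Bernoulli$(p)$ variables. After conditioning on the variables outside a column basis, it determines those inside. Hence
$$I_s\ge H(\phi_s(g)\mid U)\ge H(\mathrm{Bernoulli}(p))\,R_s(k).\tag{9}$$

Call a node $v$ *selectable* if some order-one sum $S$ equals $1$ on the subtree at $v$ and $0$ on the subtrees at all other nodes of its class.

**Lemma A.3.** *For every child $v$ of the root, $\dim\mathcal V_s(U)\ge\dim\mathcal V_s(U_v)$. For $s\ge2$ and $t<k$,*
$$\dim\mathcal V_s(U)\ge\sum_{v\text{ selectable in }U,\ \mathrm{depth}(v)=t}\dim\mathcal V_{s-1}(U_v).$$

*Proof.* For the first claim, apply $f$ only to tuples that lie in the subtree of one child, after deleting the root. Restricting the resulting function to $U_v$ gives any prescribed element of $\mathcal V_s(U_v)$.

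For the second, let $v$ have word $w$ and selector $S$, and let $f$ define $h\in\mathcal V_{s-1}(U_v)$. Write $\bar y$ for the ancestor of $y$ at depth $t$. The function
$$y\mapsto\mathbf 1\{\bar y\text{ has word }w\}\ S(U_{\bar y})\sum_{y_2,\dots,y_{s-1}\in U_{\bar y}}f\big(U_{\bar y}[y,y_2,\dots,y_{s-1}]\big)$$
belongs to $\mathcal V_s(U)$, because $S$ uses one more marked node. It equals $h$ below $v$ and vanishes elsewhere. Different nodes $v$ give disjoint supports. ∎

We now prove by induction that $\liminf_k k^{-1}\log R_s(k)\ge E_s$.

**The case $s=1$.** The indicators of the depth-$k$ classes lie in $\mathcal V_1(U)$. By (7),
$$R_1(jL)\ge|\mathcal W|^j\min\{1,M^j\}/(C'j).$$
Lemma A.3 gives $R_1(k)\ge\mathbb P(\xi\ge1)R_1(k-1)$, which handles the other values of $k$. Approximating $q=q_{\theta_1}$ yields the exponent $H(q)+\min\{0,\ell(q)\}$. This equals $\psi(\theta_1)$ by (5), because $\psi'(\theta_1)$ is zero at an interior minimum, nonnegative if $\theta_1=0$, and nonpositive if $\theta_1=1$.

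**The induction step.** If $\theta_1=1$, then $E_s=E_1$, and the claim follows from $\mathcal V_1\subseteq\mathcal V_s$. Otherwise put
$$\alpha=H(q_{\theta_s}),\qquad \ell=\psi'(\theta_s)\ge0,\qquad \tau^*=\frac{\kappa}{\kappa+\ell}.$$
Fix $0<\tau<\tau^*$, and take $\varepsilon$ so small that $\tau(\ell+2\varepsilon)<(1-\tau)(\kappa-2\varepsilon)$. Choose $\mathcal W$ approximating $(\alpha,\ell)$ within $\varepsilon$, and $\mathcal W_0$ as in (8). Set
$$j=\lfloor\tau k/L\rfloor,\qquad t=jL,\qquad j_0=\lfloor(k-t-2)/L_0\rfloor .$$
For large $k$ we have $2K_j\le c|\mathcal W_0|^{j_0}$, with $c$ from Lemma A.2.

For $v$ at depth $t$, let $P(v)$ be the sum of $Q(T_{v'})$ over its children $v'$, where $Q$ is indexed by $\mathcal W_0^{j_0}$. The coordinates of $P(v)$ are order-one sums of $U_v$. Thus $v$ is selectable whenever $P(v)$ lies outside the span of the vectors of the other nodes in its class.

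Suppose that $v$ has class size at most $2K_j$ and at least two children. Condition on everything except the subtree of its first child. By Lemma A.2, $v$ is selectable with probability at least $c$. By Lemma A.3, $\dim\mathcal V_{s-1}(U_v)$ is at least the corresponding dimension for its second child, which is fixed by the conditioning. The event $\xi_v\ge2$ has positive probability and is independent of the class sizes at depth $t$. Summing over $v$ with (7) and Lemma A.3 gives
$$R_s(k)\ge c'\,(|\mathcal W|M)^j\,R_{s-1}(k-t-1).$$

Let $k\to\infty$, then $\varepsilon\to0$ and $\tau\to\tau^*$. We obtain the exponent
$$\tau^*(\alpha+\ell)+(1-\tau^*)E_{s-1}=\tau^*\psi(\theta_s)+(1-\tau^*)\big((1-\theta_s)\kappa+E_{s-1}\big)=E_s,$$
using (5), the identity $\tau^*\ell=(1-\tau^*)\kappa$, and (3). Together with (9), this proves the lower bound.

Finally, $H(g)\le H(X,\xi)\,\mathbb E|V(g)|=O(N)$, while $H(g)\ge I_s$ for every $s$. Since $E_s\to\log r$, we get $H(g)=N^{1+o(1)}$. This completes the proof of Theorem 3.2. ∎

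### A.5 Proof for Theorem 3.3

Let $h_k=H(g)$ at height $k$. Forgetting the order of the root's subtrees loses at most $\log r!$, so $h_{k+1}\ge rh_k-\log r!$. Since $h_k\to\infty$ by Theorem 3.2, it follows that $H(g)=\Theta(N)$.

If $s\le(1-\varepsilon)s^*$, then $k(1-\gamma)^s\ge k^\varepsilon$. Theorem 3.2 and (2) give $I_s\le Ne^{O(\log^2k)}r^{-k^\varepsilon}=o(N)$. It remains to show that $H(g\mid\phi_s(g))=o(N)$ for $s\ge(1+\varepsilon)s^*$. From now on, selectability refers to the tree with all its features.

**Most nodes are selectable.** Fix $0<\gamma'<\gamma$. In a tree of large height $u$, let
$$t=\lceil\gamma'u\rceil,\qquad d=\lceil(\gamma-\gamma')u/2\rceil,\qquad b=u-t-d .$$
Use the $a$ symbols as a block set, with $L=1$ and $M=r/a$. Fix a node $v$ at depth $t$. By symmetry and (6), its class has expected size at most $Ct(r/a)^t$. The probability that this size exceeds $ca^b$ is at most $Ct\,r^ta^{d-u}\le Ce^{-c'u}$.

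Let $P(v)$ be the sum of the vectors $Q$, indexed by words of length $b$, over the $r^d$ subtrees rooted $d$ levels below $v$. Condition on everything outside $T_v$. Pass to the quotient by the span of the vectors of the other nodes in the class of $v$. If the class has size at most $ca^b$, Lemma A.2 shows that each of the $r^d$ independent summands has no atom of mass above $1-c$.

The Kolmogorov–Rogozin inequality [6] implies that a sum of $n$ independent real variables with this property has no atom of mass above $C/\sqrt{cn}$. We apply it after a linear functional that is injective on the finite supports. Altogether, $v$ fails to be selectable with probability at most $Ce^{-c''u}$.

**Selectable nodes are determined by the counts.** Let $T$ and $T'$ be two feature assignments with $\phi_s(T)=\phi_s(T')$, where $s\ge4$. Let $v$ be selectable in $T$, with word $w$ and selector $S$. Summing over nodes $y$ with word $w$, the quantities
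$$\sum_y\big(S(T_y)^2-S(T_y)\big)^2=0\qquad\text{and}\qquad\sum_yS(T_y)=1$$
are sums of order at most four. They take the same values on $T'$. Thus exactly one node $v'$ of $T'$ with word $w$ has $S=1$, and the others have $S=0$.

For each pattern $F$ with at most $s-1$ leaves, $\sum_yS(T_y)\,\mathrm{emb}(F,T_y)$ has order $s$. Hence $\phi_{s-1}(T_v)=\phi_{s-1}(T'_{v'})$.

For two selectable nodes at the same depth, sum the product of their selectors over pairs from their classes, weighted by the depth of the last common ancestor. This sum has order two, so $v\mapsto v'$ preserves that depth. It also preserves words. It therefore extends to a feature-preserving embedding of the union of the root paths of these nodes.

**Iteration.** Fix a large constant $u_*$. Put $u_0=k$ and $u_{i+1}=u_i-\lceil\gamma'u_i\rceil$, stopping at the first $u_n\le u_*$. Then
$$n\le\frac{\log k}{\log\frac1{1-\gamma'}}+1 .$$
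If $\gamma'$ is close enough to $\gamma$, we have $s-n\ge\max\{4,r^{u_*}\}$ for all large $k$.

Call a node of height $u_n$ *reachable* if, for every $i<n$, its ancestor of height $u_{i+1}$ is selectable within the subtree of its ancestor of height $u_i$. Here a node counts as its own ancestor. The heights $u_0,\dots,u_{n-1}$ are distinct and exceed $u_*$, so a given node is unreachable with probability at most $Ce^{-cu_*}$.

The *core* of $T$ consists of the reachable nodes, their ancestors and their descendants. At every depth, the fraction of nodes in the core is at least the fraction of height-$u_n$ nodes that are reachable. Thus the expected number of nodes outside the core is at most $CNe^{-cu_*}$.

Apply the preceding step $n$ times. A subtree of height $u_n$ has at most $s-n$ leaves, so it is itself a pattern and is determined by $\phi_{s-n}$. It follows that the core of $T$ embeds in every $T'$ with the same value of $\phi_s$.

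In each level set of $\phi_s$, choose a tree with the largest core. Every tree in that level set is specified, up to isomorphism, by its features outside a copy of this core. Therefore
$$H(g\mid\phi_s(g))\le CNe^{-cu_*}\log a$$
for all large $k$. Letting $u_*\to\infty$ completes the proof. ∎
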